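# One Rough Knob Is Enough: The Regularity Threshold for Reaching the Optimal Transport Limit with Limited Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** If its whole potential can be controlled, an overdamped system can be driven between two distributions at a dissipation set by the $L^2$-Wasserstein distance. We show that one control parameter is enough, provided its amplitude and switching rate are unrestricted. Fix a smooth confining background potential on $\mathbb R^d$ with polynomially bounded force, and any $0<\alpha<1$. Then a Baire-generic potential $V$ in the little Hölder space of exponent $\alpha$ is *universal*. Varying only the amplitude of $V$ approaches the Wasserstein limit for every duration and every pair of equilibria whose potentials differ from the background by bounded continuous functions. The range of exponents is sharp: no finite family of bounded Lipschitz potentials is universal. With a real-analytic background and finitely many real-analytic controls, the limit can be approached between smooth positive densities only when the optimal transport map is affine. If such a family approaches the limit from one of its equilibria to an open set of them, all of its controls are at most quadratic.

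## 1. Introduction

How many knobs does it take to drive a system as cheaply as thermodynamics allows?

Consider an overdamped system in $\mathbb R^d$ with the control-affine potential

$$U_\lambda(x)=U_0(x)+\sum_{k=1}^m\lambda_kV_k(x).\tag{1}$$

We call each $V_k$ a **knob**. The problem is to choose amplitudes $\lambda(t)$ that carry a density $\rho_A$ to a density $\rho_B$ in time $\tau$ with the least entropy production $\Sigma$.

When the whole potential is free, Aurell et al. [1] reduced this problem to the dynamical form of optimal transport [2]. With unit temperature and mobility,

$$\Sigma\ \ge\ \mathcal W_2^2(\rho_A,\rho_B)/\tau .\tag{2}$$

Equality is produced by the potential with gradient

$$\nabla U^{\rm OT}_t=-\nabla\ln\rho^{\rm OT}_t-u_t,\tag{3}$$

where $\rho^{\rm OT}_t$ is the Wasserstein geodesic and $u_t$ is its velocity.

Finitely many knobs have been treated as a different problem. Schmiedl and Seifert solved it for harmonic traps [3], and Sivak and Crooks described slow driving by geodesics of a friction tensor [4]. Zhong and DeWeese computed limited-control optima far from equilibrium [5] and identified the friction tensor with the Wasserstein metric restricted to the accessible equilibria [6]. Both results are developed in Zhong's thesis [7]. Their geodesic-counterdiabatic protocols are exact when the knobs are expressive enough to represent Eq. (3). This leaves open when that condition holds, and whether Eq. (2) can be approached without it.

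The known results on the cost of constraint concern particular structures. Kolchinsky and Wolpert bound the work under constraints such as symmetry and modularity [8]. Cai et al. treat fast erasure in a specific restricted family [9]. Sawchuk and Sivak ask when a few well-chosen parameters match full control, and give a symmetry criterion for discrete systems [10].

Here we show that what decides the matter is the regularity of the knobs. A single generic Hölder knob approaches Eq. (2) for all transitions in a large class at once, in any dimension. No finite number of Lipschitz knobs does. For analytic knobs, the expressivity condition of [6, 7] fails for every non-affine transport between smooth positive densities.

### Note

Several ingredients have precedents. Switching a sawtooth on and off is the flashing ratchet [11], and high barriers are known to make such ratchets efficient [12]. Periodic driving has been used to mimic nonconservative steady states on graphs [13]. Appendix B is a variant of Kato's product formula [14]. The category argument resembles Kahane's proof of Kolmogorov's superposition theorem [15].

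## 2. Preliminaries

Throughout, $U_0$ is smooth, $|\nabla U_0|$ grows at most polynomially, and

$$x\cdot\nabla U_0(x)\ge c|x|-C\qquad\text{for some }c>0.\tag{4}$$

We normalize $\pi=e^{-U_0}$ to be a probability density. It has exponential tails. We write $\rho=f\pi$ and $D(\rho)=D_{\rm KL}(\rho|\pi)$. Let $\mathcal P$ be the set of probability densities for which $\ln f$ is bounded and continuous.

**Dynamics.** The Fokker–Planck equation can be written without differentiating the potential:

$$\partial_t\rho=\nabla\cdot\big(e^{-U_\lambda}\nabla(e^{U_\lambda}\rho)\big).$$

For bounded $\Psi=U_\lambda-U_0$, this means that $g=e^\Psi f$ evolves under the symmetric Markov semigroup of the form $\int|\nabla g|^2e^{-\Psi}\pi$, with domain $H^1(\pi)$. For Lipschitz $\Psi$ it gives the law of $\mathrm dX=-\nabla U_\lambda\,\mathrm dt+\sqrt2\,\mathrm dB$.

For bounded knobs, a **protocol** is a step function $\lambda(t)$. Suppose $\Psi=\Psi_l$ on $(t_{l-1},t_l)$, and the knobs are at zero before and after the protocol. The mean work is then

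$$w=\sum_l\int\Psi_l\,(\rho_{t_{l-1}}-\rho_{t_l}).$$

We use three standard facts.

**(F1)** For a fixed protocol, $\rho_0\mapsto\rho_\tau$ is a linear $L^1$ contraction, and $w$ is a bounded linear functional of $\rho_0\in L^1$.

**(F2)** For a fixed protocol and $f_0\in L^2(\pi)$, both $\rho_\tau\in L^1$ and $w$ depend continuously on the knobs in the supremum norm. Indeed, the resolvents depend continuously on $\Psi$ by the Lax–Milgram lemma, and the Trotter–Kato theorem applies.

**(F3)** If $f_0$ is bounded above and away from zero, so is $g$. Differentiating $\int\rho\ln g$ on each step gives

$$w=D(\rho_\tau)-D(\rho_0)+\Sigma,\qquad \Sigma=\int_0^\tau\!\!\int|v|^2\rho,\qquad v=-\nabla\ln g.\tag{5}$$

Since $\partial_t\rho+\nabla\cdot(\rho v)=0$, we have $\Sigma\ge\mathcal W_2^2(\rho_0,\rho_\tau)/\tau$ [16, Thm. 8.3.1].

Theorem 3 also allows unbounded $C^1$ knobs. For $C^1$ knobs, a protocol in that theorem may be any measurable $\lambda(t)$ together with a weakly continuous distributional solution. In that case $\rho v=-\nabla\rho-\rho\nabla U_\lambda$, and $\Sigma$ is the integral in Eq. (5).

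**Arbitrary forces.** For a bounded force field $F(t,x)$, not necessarily a gradient, let $\rho^F=f\pi$ be the unique solution with $f\in C_tL^2(\pi)\cap L^2_tH^1(\pi)$ of

$$\frac{\mathrm d}{\mathrm dt}\int\varphi f\pi=\int\nabla\varphi\cdot(Ff-\nabla f)\,\pi\qquad(\varphi\in C_c^\infty).\tag{6}$$

The work done by $F$ is $w^F=\iint F\cdot(Ff-\nabla f)\,\pi$. By the usual energy estimate, $f$ and $w^F$ are continuous in $F$ for the supremum norm.

## 3. Main results

A family of knobs **saturates** the transition $(\rho_A,\rho_B,\tau)$ if some sequence of protocols of duration $\tau$, started from $\rho_A$, has

$$D_{\rm KL}(\rho_\tau|\rho_B)\to0\qquad\text{and}\qquad\Sigma\to\mathcal W_2^2(\rho_A,\rho_B)/\tau .$$

The family is **universal** if it saturates every transition with $\rho_A,\rho_B\in\mathcal P$ and $\tau>0$.

Let $\mathcal B^\alpha$ be the little Hölder space, the closure of $C_b^\infty(\mathbb R^d)$ in the norm

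$$\|V\|_\alpha=\|V\|_\infty+\sup_{x\ne y}\frac{|V(x)-V(y)|}{|x-y|^\alpha}.$$

For $\alpha<1$ it contains every bounded Lipschitz function. A set is **residual** if it contains a countable intersection of open dense sets. Residual sets are dense by Baire's theorem.

**Theorem 1 (One knob is enough).** *For every $d\ge1$ and $0<\alpha<1$, the single knobs $V$ that are universal form a residual subset of $\mathcal B^\alpha$.*

For these knobs, the limited-control problem of [3, 5], with its free final state, has an exact solution.

**Corollary 2.** *(a) Let $V\in\mathcal B^\alpha$ be universal. For all $\lambda_i,\lambda_f\in\mathbb R$ and $\tau>0$, the excess work of switching from equilibrium at $\lambda_i$ to the setting $\lambda_f$ satisfies*

$$\inf_{\lambda(t)}W_{\rm ex}=\inf_\rho\Big\{\mathcal W_2^2(\rho^{\rm eq}_{\lambda_i},\rho)/\tau+D_{\rm KL}(\rho|\rho^{\rm eq}_{\lambda_f})\Big\}.\tag{7}$$

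*The infimum on the right is over all densities, so this is the full-control value.*

*(b) Fix finitely many transitions between densities in $\mathcal P$, and $\varepsilon>0$. There is a set of smooth knobs, dense in $\mathcal B^\alpha$, each of which performs every one of them with*

$$\|\rho_\tau-\rho_B\|_1<\varepsilon,\qquad \Sigma+D_{\rm KL}(\rho_\tau|\rho_B)<\mathcal W_2^2(\rho_A,\rho_B)/\tau+\varepsilon .$$

For the converse, let $\rho_A,\rho_B$ be smooth positive densities on $\mathbb R^d$ with finite second moments. Their optimal map is then a smooth diffeomorphism of $\mathbb R^d$ [17], so every term of Eq. (3) is smooth.

**Theorem 3 (Regular knobs are rigid).** *Let $V_1,\dots,V_m$ be either all $C^1$, or all bounded and Lipschitz. In the second case assume also that $\rho_A\in\mathcal P$.*

*(a) If the family saturates $(\rho_A,\rho_B,\tau)$, then $\nabla U^{\rm OT}_t-\nabla U_0\in\operatorname{span}\{\nabla V_k\}$ for every $t\in[0,\tau]$. In particular, the family is not universal.*

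*(b) If $U_0$ and the $V_k$ are real-analytic and the family saturates $(\rho_A,\rho_B,\tau)$, then the optimal map from $\rho_A$ to $\rho_B$ is affine.*

*(c) In the analytic case, suppose the family saturates $(\rho^{\rm eq}_{\lambda_i},\rho^{\rm eq}_\lambda,\tau)$ for one $\lambda_i$, one $\tau$, and all $\lambda$ in a nonempty open set, where these equilibria exist and have finite second moments. Then every $V_k$ is a polynomial of degree at most two.*

## 4. Imitating a force field by flashing

The main step is that a tiny modification of any knob lets it imitate any prescribed force.

**Proposition 4.** *Fix a probability density $f\pi$ with $f\in L^2(\pi)$, a time-independent field $F\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and $t,\varepsilon>0$. Consider the knobs $V$ for which some protocol of duration $t$, started from $f\pi$, has*

$$\|\rho_t-\rho^F_t\|_1<\varepsilon\qquad\text{and}\qquad w<w^F+\varepsilon .$$

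*They form an open dense subset of $\mathcal B^\alpha$.*

Openness is (F2). For density we start from any $V\in C_b^\infty$ and turn it into a devil's staircase, with a thin wall on every riser and a very slight tilt on every tread. At large amplitude the walls stop particles from sliding down the staircase, and the tilt supplies the force $F$. Particles pass the walls during brief moments when the knob is off.

### The staircase

Let $a=2^{-1/\alpha}<1/2$. Let $C_j\subset[0,1]$ be stage $j$ of the symmetric Cantor construction with ratio $a$, a union of $2^j$ closed intervals of length $a^j$. For a mesh $\ell\le1$ put $N_j=\ell(\mathbb Z+\frac12C_j)$. Its components are **walls**, of width $\theta_j=\ell a^j/2$. The components of its complement are **gaps**.

With $\delta_j=\ell2^{-j}$, define

$$\xi_j(z)=\frac{\delta_j}{\theta_j}\int_0^z1_{N_j},\qquad\zeta_j(z)=\frac{\delta_j}{\theta_j}\operatorname{dist}(z,\mathbb R\setminus N_j).$$

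Thus $\xi_j$ rises by $\delta_j$ across each wall, and $\zeta_j$ is a tent over each wall. We have $|\xi_j(z)-z|\le\ell$, $0\le\zeta_j\le\delta_j/2$ and $|\zeta_j'|\le\xi_j'$.

Let $\xi_j$ act on vectors coordinatewise, and put $M=\|\nabla V\|_\infty+2$. The modified knob $V^{(j)}$ is given by

$$\begin{aligned}S_j(x)&=V(\xi_j(x))+M\sum_i\zeta_j(x_i),&\Phi_j(x)&=-F(x)\cdot(x-\xi_j(x)),\\ V^{(j)}&=S_j+\Phi_j/K_j,&K_j&=j^2/\delta_j.\end{aligned}\tag{8}$$

It is bounded and Lipschitz. We claim that, uniformly in $j$,

$$\|V^{(j)}-V\|_\alpha\le C\ell^{1-\alpha}.\tag{9}$$

For $k\le j$, an interval of length at most $\theta_k$ meets at most two walls of stage $k$. Across it, $\xi_j$ therefore rises by at most $2\delta_k=2\ell(2\theta_k/\ell)^\alpha$. Below length $\theta_j$ we use the slope bound $\delta_j/\theta_j$. Together these give

$$|\xi_j(z)-\xi_j(z')|\le C\ell^{1-\alpha}|z-z'|^\alpha\qquad\text{for }|z-z'|\le\ell,$$

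and the same bound holds for $\zeta_j$. At distances above $\ell$ we use $\|V^{(j)}-V\|_\infty\le C\ell$. This proves Eq. (9).

### The protocol

Divide a time $t'<t$ into $n$ equal periods. Set $\lambda=0$ for the first fraction $\eta\in(0,1)$ of each period, and $\lambda=K_j$ for the rest of it.

As $j\to\infty$, the functions $\xi_j$ and $\Phi_j$ converge uniformly to continuous limits $\xi$ and $\Phi$. A **cell** is a product of $d$ gaps of the Cantor set $\bigcap_jN_j$. The cells are countably many open boxes that cover almost all of $\mathbb R^d$. On each of them $\xi$ is constant, so there

$$-\partial_i\Phi=F_i+\partial_iF\cdot(x-\xi(x))=:(F_\ell)_i,\qquad\|F_\ell-F\|_\infty\le C\ell .$$

Let $Y$ be the following ideal process, started from $f\pi$. While the knob is off, it diffuses in $U_0$. While the knob is on, it has drift $-\nabla U_0+F_\ell$ and is reflected inside its current cell. Its work is

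$$w^Y=\sum_{\rm flashes}\mathbb E\big[\Phi(Y_{\rm on})-\Phi(Y_{\rm off})\big],$$

where the subscripts mark the moments of switching on and off.

**Lemma A (Thin walls).** *Fix $\ell,\eta,n$. As $j\to\infty$, the state at time $t'$ under the knob $V^{(j)}$ converges weakly to the law of $Y_{t'}$, and $\limsup w\le w^Y$.*

**Lemma B (Fast flashing).** *Fix $\ell,\eta$, and let $\bar f$ solve Eq. (6) with force $(1-\eta)F_\ell$. As $n\to\infty$, the law of $Y_{t'}$ converges weakly to $\bar f_{t'}\pi$, and*

$$w^Y\to(1-\eta)\int_0^{t'}\!\!\int F_\ell\cdot(F_\ell\bar f-\nabla\bar f)\,\pi .$$

The lemmas are proved in the Appendices.

*Proof of Proposition 4.* After the flashes, keep $\lambda=0$ for the remaining time $t-t'$. This costs no work. It also turns weak convergence into $L^1$ convergence, because the transition density of the diffusion in $U_0$ is continuous as a map from the starting point into $L^1$.

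Choose the parameters in the following order.

1. Take $t'$ so close to $t$ that switching $F$ off at $t'$ changes $\rho_t^F$ and $w^F$ by less than $\varepsilon/4$.
2. Take $\ell$ and $\eta$ so small that the limits in Lemma B give a further error below $\varepsilon/4$. This uses the continuity of Eq. (6) in $F$. By Eq. (9), we can also place every $V^{(j)}$ in a prescribed neighborhood of $V$.
3. Take $n$ large by Lemma B, and then $j$ large by Lemma A, each with error below $\varepsilon/4$.

The knob $V^{(j)}$ then has the required property. Since $C_b^\infty$ is dense in $\mathcal B^\alpha$, the proposition follows. ∎

## 5. Demonstrating universality

For a given knob, let $w^*(\rho_A,\rho_B,\tau)$ be the infimum of $\liminf w$ over all sequences of protocols that start from $\rho_A$ and have $\rho_\tau\to\rho_B$ in $L^1$. For $\rho_A,\rho_B\in\mathcal P$, Eq. (5) reads

$$w-D(\rho_B)+D(\rho_A)=\Sigma+D_{\rm KL}(\rho_\tau|\rho_B)+\int(\rho_\tau-\rho_B)\ln f_B.\tag{10}$$

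By (F3) and the lower semicontinuity of $\mathcal W_2$, saturation therefore follows from

$$w^*(\rho_A,\rho_B,\tau)\le D(\rho_B)-D(\rho_A)+\mathcal W_2^2(\rho_A,\rho_B)/\tau.\tag{11}$$

The protocols of Section 4 have enormous amplitudes, so a small error in the initial state could be expensive. The second law excludes this for one-sided errors.

**Lemma 5.** *Let $\rho_A,\rho_B\in\mathcal P$. Suppose that probability densities $\rho_A^n,\rho_B^n$ and times $\tau_n\le\tau$ satisfy*

$$(1-\epsilon_n)\rho_A\le\rho_A^n\le C\pi,\qquad\epsilon_n\to0,\qquad\rho_B^n\to\rho_B\text{ in }L^1,\qquad\tau_n\to\tau .$$

*Then $w^*(\rho_A,\rho_B,\tau)\le\liminf w^*(\rho_A^n,\rho_B^n,\tau_n)$ for every bounded knob.*

*Proof.* After enlarging $\epsilon_n$, write $\rho_A^n=(1-\epsilon_n)\rho_A+\epsilon_nr_n$, where $r_n$ is a probability density with $\rho_A/2\le r_n\le C\pi/\epsilon_n$. For every protocol, Eq. (5) gives $w[r_n]\ge-D(r_n)\ge-\ln(C/\epsilon_n)$. By linearity,

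$$(1-\epsilon_n)\,w[\rho_A]\le w[\rho_A^n]+\epsilon_n\ln(C/\epsilon_n).$$

The final states reached from $\rho_A$ and $\rho_A^n$ differ by at most $2\epsilon_n$ in $L^1$. Waiting at $\lambda=0$ for the time $\tau-\tau_n$ costs no work, contracts $L^1$ distances, and moves $\rho_B$ by $o(1)$. ∎

We also need an elementary fact about **majorants**. Every bounded continuous $g\ge0$ has positive smooth majorants that are constant outside a compact set, bounded by $\sup g+2$, and arbitrarily close to $g$ in $L^1(\pi)$. They can all be drawn from one countable set, because $C_c^\infty$ is separable in the supremum norm.

*Proof of Theorem 1.*

**Step 1: one smooth path.** Let $\tilde\rho_t=\tilde f_t\pi$ be a smooth positive path of probability densities, with $\tilde f_t$ equal to a fixed constant outside a compact set. Suppose it has a smooth compactly supported velocity $\tilde u_t$. It solves Eq. (6) with the compactly supported force $F_t=\nabla\ln\tilde f_t+\tilde u_t$, and

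$$w^F=D(\tilde\rho_\tau)-D(\tilde\rho_0)+\iint|\tilde u|^2\tilde\rho.\tag{12}$$

Approximate $F$ uniformly by a sequence of fields that are piecewise constant in time. Apply Proposition 4 to every piece, started from the state that Eq. (6) assigns to it, with every tolerance $1/k$. This gives countably many open dense sets.

A knob in their intersection imitates each piece to any accuracy. By (F1) the imitations can be concatenated: we fix the protocol for the last piece first, and then choose each earlier one accurately enough. Hence $w^*(\tilde\rho_0,\tilde\rho_\tau,\tau)\le w^F$ for a residual set of knobs.

**Step 2: one transition.** Let $\rho_A,\rho_B\in\mathcal P$. Restrict an optimal coupling to the pairs with $|x|,|y|\le R$, and call the result $\gamma$. For a compactly supported mollifier $\varrho$ and $x_t=x+t(y-x)/\tau$, set

$$\sigma_t(z)=\int\varrho(z-x_t)\,\mathrm d\gamma,\qquad J_t(z)=\int\frac{y-x}\tau\,\varrho(z-x_t)\,\mathrm d\gamma .$$

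These are smooth and compactly supported, and $\partial_t\sigma+\nabla\cdot J=0$. By Cauchy–Schwarz, $\iint|J|^2/\sigma\le\mathcal W_2^2(\rho_A,\rho_B)/\tau$.

Let $\nu/\pi$ be a majorant of $(f_A-\sigma_0/\pi)_+$, and put

$$\tilde\rho_t=\frac{\sigma_t+\nu}{Z},\qquad\tilde u_t=\frac{J_t}{\sigma_t+\nu},$$

where $Z\ge1$ normalizes the mass. This path is admissible in Step 1. Its action is at most $\mathcal W_2^2(\rho_A,\rho_B)/\tau$, and $\tilde\rho_0\ge\rho_A/Z$.

Now let $R\to\infty$ along a sequence, taking $\varrho$ narrow enough and the majorant tight enough at each stage. Then $Z\to1$, and the endpoints stay below a fixed multiple of $\pi$ and converge to $\rho_A,\rho_B$ in $L^1$. Their values of $D$ converge as well. Equation (12) and Lemma 5 give Eq. (11) for a residual set of knobs.

**Step 3: all transitions.** Apply Step 2 to all pairs of normalized densities built from the countable set of majorants, and to all rational durations. The intersection of the resulting sets is residual.

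Any transition with endpoints in $\mathcal P$ is approximated by these in the sense of Lemma 5, with both endpoints below a fixed multiple of $\pi$. The right side of Eq. (11) converges by dominated convergence. So Eq. (11) holds for every transition and every knob in the intersection. ∎

*Proof of Corollary 2.* (a) Including the initial and final jumps in Eq. (5) gives $W_{\rm ex}=\Sigma+D_{\rm KL}(\rho_\tau|\rho_{\lambda_f}^{\rm eq})$. This proves "$\ge$".

For $\rho\in\mathcal P$, the function $\ln(\rho/\rho^{\rm eq}_{\lambda_f})$ is bounded. Along a saturating sequence for $(\rho_{\lambda_i}^{\rm eq},\rho,\tau)$, the excess work therefore tends to the expression in braces. Finally, any $\rho=f\pi$ of finite cost is approximated by elements of $\mathcal P$, both in $\mathcal W_2$ and in entropy. To see this, truncate $f$ to $[1/k,k]$, approximate it by continuous functions with the same bounds, and normalize.

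(b) A universal knob satisfies the finitely many strict inequalities. By Eq. (10) and (F2), so does every sufficiently close smooth knob. ∎

## 6. Rigidity of regular knobs

The construction above combined unbounded amplitudes with bounded dissipation. For regular knobs, near-optimality itself bounds the amplitudes. In proving Theorem 3 we may assume that the $\nabla V_k$ are linearly independent.

*Proof of Theorem 3(a).* Let $(\lambda^n,\rho^n,v^n)$ be a saturating sequence. Then $\mathcal W_2(\rho_s^n,\rho_t^n)\le C|t-s|^{1/2}$. Along a subsequence, $\rho_t^n$ converges weakly, uniformly in $t$, and the currents $\rho^nv^n$ converge as measures on space-time.

The action is lower semicontinuous, and its minimizer is unique because $\rho_A$ is absolutely continuous [2, 16]. So the limits are $\rho^{\rm OT}$ and $\rho^{\rm OT}u$.

For every smooth compactly supported vector field $b$ and almost every $t$,

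$$\sum_k\lambda_k^n(t)\int b\cdot\nabla V_k\,\rho_t^n=\int(\nabla\cdot b-b\cdot\nabla U_0-b\cdot v_t^n)\,\rho_t^n.\tag{13}$$

Choose $b_1,\dots,b_m$ so that the matrix $\int b_l\cdot\nabla V_k\,\rho_t^{\rm OT}$ is invertible, uniformly on $[0,\tau]$. Smooth $L^1$ approximations of $\chi\nabla V_l$ will do, for a wide enough cutoff $\chi\ge0$.

Suppose first that the knobs are $C^1$. Then the coefficients $\int b\cdot\nabla V_k\,\rho_t^n$ converge uniformly in $t$. For large $n$, Eq. (13) gives

$$|\lambda^n(t)|\le C\big(1+\|v_t^n\|_{L^2(\rho_t^n)}\big),\qquad\text{and hence}\qquad\int|\lambda^n|^2\,\mathrm dt\le C_0.\tag{14}$$

For Lipschitz knobs, $\nabla V_k$ is only bounded and measurable. Fix $A>0$, and let $t_n\le\tau$ be the largest time with $\int_0^{t_n}|\lambda^n|^2\le A$. The energy estimate

$$\frac{\mathrm d}{\mathrm dt}\|f^n\|^2_{L^2(\pi)}\le C|\lambda^n|^2\|f^n\|^2_{L^2(\pi)}$$

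bounds $f^n$ in $L^2(\pi)$ on $[0,t_n]$. Approximating $b\cdot\nabla V_k$ in $L^2(\pi)$ by continuous functions with a common compact support, we find that the coefficients converge uniformly on $[0,t_n]$.

Thus Eq. (14) holds on $[0,t_n]$ for large $n$, with $C_0$ independent of $A$. Choosing $A>C_0$ forces $t_n=\tau$.

In both cases, a subsequence of $\lambda^n$ converges weakly in $L^2(0,\tau)$ to some $\lambda$. Passing to the limit in Eq. (13) gives $\nabla U_{\lambda(t)}=\nabla U_t^{\rm OT}$ for almost every $t$. A finite-dimensional span is closed, so the conclusion extends to every $t$.

To see that the family is not universal, choose $\psi\in C_c^\infty$ with $\|\nabla^2\psi\|_\infty<1$ and $\nabla\psi\notin\operatorname{span}\{\nabla V_k\}$. Take $\rho_A=\pi$ and $\rho_B=(\mathrm{id}+\nabla\psi)_\#\pi\in\mathcal P$. The map $\mathrm{id}+\nabla\psi$ is optimal, being the gradient of a convex function. At $t=0$ we get $\nabla U^{\rm OT}_0-\nabla U_0=-\nabla\psi/\tau$, which is not in the span. ∎

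For part (b), we continue the geodesic beyond its endpoints until its trajectories focus. Analytic knobs allow only countably many focusing times.

*Proof of Theorem 3(b).* Write the optimal map as $\mathrm{id}+\nabla\psi$. Put $H=\nabla^2\psi$, $s=t/\tau$ and $T_s=\mathrm{id}+s\nabla\psi$. Then

$$\rho^{\rm OT}_t(T_sy)=\frac{\rho_A(y)}{\det(I+sH(y))},\qquad u_t(T_sy)=\frac{\nabla\psi(y)}\tau .$$

Part (a) becomes

$$(I+sH)\Big[\nabla U_0(T_sy)+\sum_k\lambda_k(s)\nabla V_k(T_sy)+\frac{\nabla\psi}\tau\Big]+\nabla\ln\rho_A=\nabla_y\ln\det(I+sH).\tag{15}$$

Choose points $y_l$ and indices $i_l$ such that the matrix $\big(\partial_{i_l}V_k(y_l)\big)$ is invertible. The corresponding $m$ scalar equations in (15) form a linear system for $\lambda(s)$. Its matrix is real-analytic on all of $\mathbb R$ and invertible at $s=0$. Its right side is an analytic function plus a rational one.

By Cramer's rule, $\lambda(s)$ extends from small $s>0$ to a meromorphic function near the real line. Let $\mathcal Z$ be its countable set of real poles. For each $y$, Eq. (15) persists by analytic continuation in $s$. Every real pole of its right side therefore lies in $\mathcal Z$.

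On an open dense set, the distinct eigenvalues $\kappa_p(y)$ of $H$ are smooth and have locally constant multiplicities $n_p$. There the right side of Eq. (15) equals

$$\sum_p\frac{n_p\,s\,\nabla\kappa_p(y)}{1+s\kappa_p(y)} .$$

Suppose some $\nabla\kappa_p$ is nonzero at a point of this set. As $y$ varies nearby, the poles $-1/\kappa_p(y)$ take uncountably many values, which is impossible.

So the eigenvalues are locally constant on this set, and with them $\Delta\psi$ and $|H|^2$. It follows that

$$0=\tfrac12\Delta|H|^2=|\nabla H|^2+H:\nabla^2\Delta\psi=|\nabla H|^2 .$$

By continuity, $H$ is constant on $\mathbb R^d$. ∎

*Proof of Theorem 3(c).* Let $\mathcal A$ be the space of affine fields in $\operatorname{span}\{\nabla V_k\}$. By (a) at $t=0$ and by (b), each target has the form $\rho_\lambda^{\rm eq}=(\mathrm{id}+q)_\#\rho_{\lambda_i}^{\rm eq}$ with $q\in\mathcal A$.

The parameter $\lambda$ is an affine function of the $m$ numbers $\partial_{i_l}\ln\rho^{\rm eq}_\lambda(y_l)$. These numbers are smooth functions of $q$ wherever $\mathrm{id}+q$ is invertible. Thus a smooth map from an open subset of $\mathcal A$ covers an open subset of $\mathbb R^m$. This forces $\dim\mathcal A=m$, so every $\nabla V_k$ is affine. ∎

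## 7. Examples

**A biased double well.** Take $U_0=E_0(x^2-1)^2/4$, and consider the transition between the equilibria of $U_\pm=U_0\pm h\tanh x$ with $h\ne0$. An affine optimal map $x\mapsto px+q$, with $p>0$, would make $U_-(px+q)-U_+(x)$ constant. The quartic and cubic terms force $p=1$ and $q=0$, and then the difference is not constant.

So no finite family of analytic knobs saturates this transition, for any $\tau$. One generic Hölder knob saturates it for every $\tau$ and $h$.

**Affine transports.** The exception in Theorem 3(b) does occur. If $U_0$ and $-\ln\rho_A$ are polynomials and the optimal map is affine, then $U_t^{\rm OT}$ is a polynomial of bounded degree. Finitely many polynomial knobs then attain Eq. (2).

**Beating the thermodynamic length.** Following [6], take the thermodynamic length $\mathcal T$ of a one-knob family to be the Wasserstein length of the curve $\lambda\mapsto\rho_\lambda^{\rm eq}$. Linear response predicts a minimal excess work of about $\mathcal T^2/\tau$ for large $\tau$.

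Start from a smooth knob that is supported in a small ball of radius $r$ and takes both signs. For large $\Lambda$, both $\rho^{\rm eq}_{\Lambda}$ and $\rho^{\rm eq}_{-\Lambda}$ concentrate in that ball, so their distance is less than $3r$. The curve between them passes through $\pi$, whose distance from either one exceeds a constant $c_0>0$ independent of $r$.

Both inequalities persist for a nearby universal knob. For that knob $\mathcal T^2>c_0^2$, whereas Eq. (7) gives $\tau\inf W_{\rm ex}<9r^2$ for *every* $\tau$. The linear-response prediction can thus be beaten by an arbitrarily large factor at all long durations.

## 8. Discussion

We have shown that the number of control parameters, taken alone, imposes no thermodynamic cost on overdamped driving. A single Hölder potential can match full control. The property is lost at Lipschitz regularity, and among analytic families only traps that are at most quadratic reach the Wasserstein limit across an open set of their own equilibria. Any general lower bound on the price of limited control must therefore involve another resource, such as regularity, amplitude or bandwidth.

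Theorem 1 is a statement of principle. It concerns an infimum, which we do not claim is attained. The knob is a function of all the coordinates and may depend on the background and the temperature. The protocols use ever larger amplitudes, faster switching and finer spatial structure as the tolerance shrinks, and we have not proved rates for these resources. Finding the best trade-off between them and the dissipation is a natural next step.

## Appendix A. The thin-wall limit

We prove Lemma A. Constants may depend on everything except $j$. Let $X$ be the Langevin process for the knob $V^{(j)}$, coupled to $Y$ through the same initial point and the same Brownian motion $B$.

While the knob is on, coordinate $i$ of $X$ has drift $b_i^j(X)+p_i(X)$, where

$$\begin{aligned}b_i^j&=-\partial_iU_0+F_i+\partial_iF\cdot(x-\xi_j(x)),\\ p_i&=-K_jM\zeta_j'(x_i)-\xi_j'(x_i)\big[K_j\,\partial_iV(\xi_j(x))+F_i\big].\end{aligned}$$

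The term $p_i$ vanishes when $x_i$ is in a gap. Suppose instead that $x_i$ is in a wall, $|x|\le j^2$, and $j$ is large. By the choice of $M$, both $p_i$ and $b_i^j+p_i$ then point toward the nearer edge of the wall. Each has magnitude at least $K_j\delta_j/\theta_j=j^2/\theta_j$.

**Walls are not climbed.** Divide time into intervals of length $\theta_j^2/j^2$. There are $e^{O(j)}$ of them. Except on an event of probability at most $Ce^{-cj^2}$, every coordinate of $\sqrt2B$ oscillates by less than $\theta_j/4$ on each interval. In that case, for all $s<s'\le t'$,

$$\sqrt2\,|B^i_{s'}-B^i_s|<\frac{\theta_j}2+\frac{j^2(s'-s)}{4\theta_j}.\tag{16}$$

To move from the edge of a wall to its midpoint against the drift would take an increment of at least $\theta_j/2+j^2(s'-s)/\theta_j$. Equation (16) excludes this while the knob is on and $|X|\le j^2$. During a flash, therefore:

- a coordinate that starts in a gap stays within $\theta_j/2$ of that gap;
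- a coordinate that starts in a wall stays between the midpoints of the two neighboring walls.

In particular, each flash moves $X$ by at most $2\ell\sqrt d$.

While the knob is off, $\sqrt{1+|X|^2}$ has drift bounded above by Eq. (4), and its martingale part has bounded quadratic variation. The initial law has exponential tails, since $f\in L^2(\pi)$. Let $\mathcal G_j$ be the event that Eq. (16) holds and $|X|\le j^2$ throughout. The number of flashes is fixed, so

$$\mathbb P(\mathcal G_j^c)\le Ce^{-cj^2}.$$

Because $K_j=e^{O(j)}$ and the knobs are uniformly bounded, $\mathcal G_j^c$ contributes $o(1)$ to the work.

**The staircase adds no work in the limit.** The work of one flash is

$$K_j\big[S_j(X_{\rm on})-S_j(X_{\rm off})\big]+\Phi_j(X_{\rm on})-\Phi_j(X_{\rm off}).\tag{17}$$

We work on $\mathcal G_j$. If every coordinate starts in a gap, then

$$|\xi_j(X^i_{\rm off})-\xi_j(X^i_{\rm on})|=\zeta_j(X^i_{\rm off}).$$

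Since $M\ge\|\nabla V\|_\infty$, the first term of Eq. (17) is then nonpositive. Otherwise each $\xi_j(X^i)$ changes by at most $2\delta_j$, and the first term is at most $CK_j\delta_j=Cj^2$.

It remains to bound the probability of starting in a wall. Let $G_j=j+\sup_{|x|\le j^2}|\nabla U_0|$, which grows polynomially in $j$. For large $j$, the knob is off during the last $G_j^{-2}$ units of time before each flash. On $\mathcal G_j$, the process there coincides with one whose drift is bounded by $G_j$. The corresponding Girsanov density has bounded second moment, so Cauchy–Schwarz gives

$$\mathbb P(\mathcal G_j,\ X^i_{\rm on}\in N_j)\le C\sup_z\mathbb P\big(z+\sqrt2B^i_{G_j^{-2}}\in N_j\big)^{1/2}\le C\big(G_j(2a)^j\big)^{1/2}.$$

This decays exponentially because $2a<1$. The mean of the first term in Eq. (17) therefore has nonpositive upper limit.

**Convergence to the ideal process.** We show by induction that $X-Y\to0$ in probability at each switching time. While the knob is off, this is continuous dependence on the initial point.

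At the start of a flash, $Y$ lies almost surely in an open cell $\prod_iI_i$. With probability tending to one, $X$ lies in the same cell, each $I_i$ is a gap of $N_j$, and $\mathcal G_j$ holds.

Suppose $X^i-Y^i>\theta_j$ at some moment of the flash. Then $X^i>\inf I_i$, so $p_i\le0$. Also $Y^i<\sup I_i$, so the reflection cannot push $Y^i$ down. Neither effect increases the difference. The case $Y^i-X^i>\theta_j$ is symmetric. Hence

$$|X^i_s-Y^i_s|\le\theta_j+|X^i_{\rm on}-Y^i_{\rm on}|+C\int_{t_{\rm on}}^s\big(|X-Y|+\delta_j\big)\,\mathrm ds',$$

where $C$ depends on the cell but not on $j$. Gronwall's inequality completes the induction.

Finally, $\Phi_j$ converges uniformly to the bounded continuous function $\Phi$. The means of the remaining terms in Eq. (17), summed over the flashes, thus converge to $w^Y$. ∎

## Appendix B. The fast-flashing limit

We prove Lemma B. Let $f_n\pi$ be the density of $Y$, and let $\chi_n(t)$ be the indicator of the flashes. Write $\nabla'$ for the gradient taken inside each cell.

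During a flash, $f_n$ solves the no-flux problem on each cell. Between flashes it solves Eq. (6) with zero force. In both cases, for $\varphi\in C_c^\infty$,

$$\frac{\mathrm d}{\mathrm dt}\int\varphi f_n\pi=\int\nabla\varphi\cdot(\chi_nF_\ell f_n-\nabla'f_n)\,\pi.\tag{18}$$

Testing with $f_n$ itself, cell by cell during the flashes, gives

$$\sup_t\|f_n\|^2_{L^2(\pi)}+\int_0^{t'}\|\nabla'f_n\|^2_{L^2(\pi)}\,\mathrm dt\le C,$$

with $C$ independent of $n$.

By Eq. (18), the functions $t\mapsto\int\varphi f_n\pi$ are equicontinuous. Along a subsequence, $f_n(t)$ therefore converges weakly in $L^2(\pi)$ to some $\bar f(t)$, uniformly in $t$ against each test function. Since $\chi_n$ converges weakly to $1-\eta$, we obtain the weak space-time limits

$$\chi_nf_n\rightharpoonup(1-\eta)\bar f,\qquad(1-\chi_n)f_n\rightharpoonup\eta\bar f .$$

The cellwise gradients of these sequences are bounded, so they converge weakly to the cellwise gradients of the limits.

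There are no walls while the knob is off, so $(1-\chi_n)f_n$ is bounded in $L^2_tH^1(\pi)$. Because $\eta>0$, the limit $\bar f$ lies in $L^2_tH^1(\pi)$ as well. The cells cover almost every point, so $\nabla'\bar f=\nabla\bar f$.

Equation (18) thus converges to Eq. (6) with force $(1-\eta)F_\ell$. Uniqueness identifies $\bar f$ and gives convergence of the whole sequence.

Testing with $\Phi$ on each cell during the flashes gives

$$w^Y=\int_0^{t'}\!\chi_n\int F_\ell\cdot(F_\ell f_n-\nabla'f_n)\,\pi ,$$

and the weak limits above yield the stated value. ∎
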